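# A short proof and a correction of the fundamental lemma for shifted-affine LPV systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fundamental lemma of Verhoek, Markovsky, Haesaert and Tóth gives a rank test for whether data represent the finite-horizon behavior of a *linear parameter-varying* (LPV) system with *shifted-affine* scheduling dependence. We give a short proof that uses one block Toeplitz matrix and the rank–nullity theorem. As in the original work, the data are exact and the leading output coefficient is the identity. Two examples show that the printed statement fails for some systems in this class. We therefore prove a corrected statement that holds for the whole class. It is exactly the printed one under two conditions on the system, and both conditions are necessary for any data set to satisfy all four printed assertions.

## I. Introduction

Willems' Fundamental Lemma [2] describes the finite trajectories of a *linear time-invariant* (LTI) system by the image of a Hankel matrix of data. Markovsky and Dörfler [3] characterized when this description is complete: the image lies in the behavior, so it suffices to compare dimensions.

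For LPV systems, the products of scheduling and manifest variables can be adjoined as new signals. This *lifting* underlies the predictor of [4], which was related to a general LPV theory in [5]. Similar LTI embeddings are used for bilinear systems in [6] and for LPV identification in [7]. The closest work to ours is that of Verhoek, Markovsky, Haesaert and Tóth [1]. Their Theorem 1 states that four conditions on data from an LPV *shifted-affine* (LPV-SA) system are equivalent, the last being a single rank test. Wang and Angeli [8] give a version for several input-state trajectories by referring back to the single-trajectory argument. We know of no other proof of the four-way equivalence.

The argument of [1] expands a structured state-space model, proves observability under coprimeness, reduces the model to a minimal one, and identifies the observability index with the lag. It then applies [3] to the LTI embedding. Necessity of the rank test also requires the lifted LPV trajectories to span that embedding. This is not shown in [1], and it can fail.

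We instead compute the dimension of the span of the lifted trajectories directly. The contributions are:

- **C1:** A self-contained proof of a corrected four-way equivalence for all LPV-SA systems whose leading output coefficient is the identity. It needs no coprimeness, observability theory or LTI fundamental lemma.
- **C2:** The exact conditions under which the statement printed in [1] holds, so that it is proved in every instance in which it is true.
- **C3:** Two counterexamples showing that neither condition can be dropped.

Several ingredients are known. The lifting and the data equation are from [1], [4], and the final comparison of dimensions follows [1], [3]. Our state is that of [9], an LPV form of the shift-and-cut state [10]. Restricting a model to the span of its attained states is standard, see, e.g., [11]. Counting dimensions one sample at a time goes back to [12]. What we add is the use of trajectories whose input is switched off at a chosen instant. This one device determines both the order and the dimension of the lifted span.

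Section II fixes the setting. Section III states the dimension formulas and Section IV the main result. Examples and conclusions follow in Sections V and VI. The complete proof of the main theorem consists of Appendices A and B.

*Notation:* The restriction $v_{[j,k]}$ of a signal is identified with the stacked vector $\operatorname{col}(v(j),\dots,v(k))$. The columns of the Hankel matrix $\mathcal H_L(v)$ are the successive length-$L$ windows of $v$. The Kronecker product is $\otimes$, and recorded signals carry a breve.

## II. Problem formulation

### A. Systems and behaviors

Let $\mathbb P\subseteq\mathbb R^{n_p}$ be nonempty, and let $w=\operatorname{col}(u,y)$ with $u(k)\in\mathbb R^m$, $y(k)\in\mathbb R^{n_y}$ and $n_w=m+n_y$. The behavior $\mathfrak B$ consists of all $(w,p)\in(\mathbb R^{n_w}\times\mathbb P)^{\mathbb Z}$, called *trajectories*, that satisfy

$$
y(k)+\sum_{i=1}^{\ell}a_i(p(k-i))\,y(k-i)=\sum_{i=0}^{\ell}b_i(p(k-i))\,u(k-i), \tag{1}
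$$

where $a_i,b_i$ are affine matrix functions. That $y(k)$ has the identity as its coefficient is the standing assumption of [1, Sec. III-A].

The invariants are those of [1]. The *lag* $\ell=\mathbf L(\mathfrak B)$ is the least degree of such a representation, and $m=\mathbf m(\mathfrak B)$. The *order* $n=\mathbf n(\mathfrak B)$ is the least state dimension of a model

$$
\begin{aligned}
\xi(k+1)&=A(p(k))\xi(k)+B(p(k))u(k),\\
y(k)&=C(p(k))\xi(k)+D(p(k))u(k)
\end{aligned} \tag{2}
$$

whose solutions on $\mathbb Z$ project onto $\mathfrak B$.

Throughout, $L\ge\ell$ is a fixed positive integer, and $\mathfrak B|_{[1,L]}$ is the set of restrictions of trajectories to $[1,L]$. Every $p\in\mathbb P^L$ is admissible, because $w=0$ solves (1). Put

$$
\mathfrak B_p|_{[1,L]}=\{w\mid (w,p)\in\mathfrak B|_{[1,L]}\},\qquad \mathcal W_p=\operatorname{span}\mathfrak B_p|_{[1,L]}.
$$

### B. Problem statement

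Let $(\breve w,\breve p)\in\mathfrak B|_{[1,N_d]}$ with $N_d\ge L$, and write $\breve w^{\mathtt p}(k)=\breve p(k)\otimes\breve w(k)$. For $p\in\mathbb P^L$, let $\mathcal P=\operatorname{blkdiag}(p(1)\otimes I_{n_w},\dots,p(L)\otimes I_{n_w})$. The data equation of [1] is

$$
\begin{bmatrix}\mathcal H_L(\breve w)\\ \mathcal H_L(\breve w^{\mathtt p})-\mathcal P\,\mathcal H_L(\breve w)\end{bmatrix}g=\begin{bmatrix}w\\0\end{bmatrix}. \tag{3}
$$

Let the columns of $\mathcal N_p$ span the kernel of the second block row. Then (3) is solvable exactly when $w\in\operatorname{image}(\mathcal H_L(\breve w)\mathcal N_p)$.

**Problem 1.** Decide by one rank computation whether (3) is solvable for every $(w,p)\in\mathfrak B|_{[1,L]}$.

## III. Properties of lifted LPV-SA behaviors

### A. The lifted representation

The *lifting* of a trajectory is the signal $z(k)=\operatorname{col}(1,p(k))\otimes w(k)$. On $[1,L]$ we write $z_{[1,L]}=J_p\,w_{[1,L]}$, where the matrix $J_p$ depends only on $p_{[1,L]}$. Since its coefficients are affine, (1) reads

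$$
\sum_{i\ge0}R_i\,z(k-i)=0,\qquad\text{where}\quad R_0z(k)=y(k)-b_0(p(k))u(k). \tag{4}
$$

The $R_i$ are constant matrices, $R_i=0$ for $i>\ell$, and $R_0$ contains the block $I_{n_y}$. Define

$$
T=\begin{bmatrix}R_0&&\\ \vdots&\ddots&\\ R_{L-1}&\cdots&R_0\end{bmatrix}.
$$

Taking spans over all lifted trajectories, put

$$
\mathcal S=\operatorname{span}\{z_{[1,L]}\},\qquad \mathcal Z=\operatorname{span}\{z(k)\},\qquad d=\dim(\mathcal Z\cap\ker R_0).
$$

By shift invariance, $\mathcal Z$ does not depend on $k$. Since $R_0$ has rank $n_y$,

$$
d\le\dim\ker R_0=m+n_pn_w. \tag{5}
$$

### B. Complexity and dimension

**Lemma 1 (Dimensions).** *For every system (1) and every $L\ge\ell$:*

- *(a) $\dim T\mathcal S=n$.*
- *(b) For each $p\in\mathbb P^L$, we have $\mathcal W_p=\{w\mid J_pw\in\mathcal S\}$ and $\dim\mathcal W_p=n+mL$.*
- *(c) $\dim\mathcal S=n+dL$.*

*Proof.* See Appendix A. ∎

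The next lemma evaluates $d$ and is not needed for Theorem 1. Let $r=\dim R_0\mathcal Z$. Thus $r=n_y$ unless some nonzero row vector $\eta$ gives a static law $\eta y=\eta b_0(p)u$ along all trajectories.

**Lemma 2 (Value of $d$).** *We have $\min(1,n)\le r\le n$. Suppose that $\mathbb P$ lies in no proper affine subspace of $\mathbb R^{n_p}$, and that $r=n_y$ or $b_0$ is constant. Then $d=m+n_p(m+r)$.*

*Proof.* See Appendix C. ∎

For such a $\mathbb P$, equality holds in (5) whenever there is no static law of this kind. This includes every single-output system of positive order.

## IV. Data-driven representation of LPV-SA systems

### A. The LPV fundamental lemma

**Theorem 1 (LPV-SA Fundamental Lemma).** *Let $\mathfrak B$ be given by (1), let $L\ge\ell$, and let $(\breve w,\breve p)\in\mathfrak B|_{[1,N_d]}$. The following are equivalent:*

- *(i) $\mathcal W_p=\operatorname{image}(\mathcal H_L(\breve w)\mathcal N_p)$ for all $p\in\mathbb P^L$.*
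- *(ii) $\operatorname{rank}(\mathcal H_L(\breve w)\mathcal N_p)=n+mL$ for all $p\in\mathbb P^L$.*
- *(iii) Equation (3) has a solution $g$ for every $(w,p)\in\mathfrak B|_{[1,L]}$.*
- *(iv) $\operatorname{rank}\begin{bmatrix}\mathcal H_L(\breve w)\\ \mathcal H_L(\breve w^{\mathtt p})\end{bmatrix}=n+dL$.*

*Proof.* See Appendix B. ∎

The proof uses only that the data columns are windows of trajectories. It therefore applies unchanged to data from several experiments.

### B. The printed statement

Theorem 1 of [1] has the same items (ii) and (iii). Its other two items are:

- (i°) item (i) with $\mathfrak B_p|_{[1,L]}$ in place of its span $\mathcal W_p$;
- (iv°) item (iv) with $m+n_pn_w$ in place of $d$.

The difference lies in two properties of the system, which the argument of [1] takes for granted:

- **(A)** $\mathfrak B_p|_{[1,L]}$ is a linear space for every $p\in\mathbb P^L$.
- **(B)** $\ker R_0\subseteq\mathcal Z$, that is, $d=m+n_pn_w$.

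**Corollary 1.** *In the setting of Theorem 1, (i°) holds if and only if (i) and (A) hold, and (iv°) holds if and only if (iv) and (B) hold. In particular, under (A) and (B), the statements (i°), (ii), (iii) and (iv°) are equivalent.*

*Proof.* An image is a linear space, which gives the first claim. The rank in (iv) is at most $\dim\mathcal S=n+dL$. By (5), statement (iv°) therefore forces (B), which gives the second claim. ∎

This settles every instance of the printed theorem. If the data violate (iii), all four printed statements are false. If the data satisfy (iii), all four are true exactly when (A) and (B) hold.

*Remark.* One could also read $\mathfrak B_p|_{[1,L]}$ with $p$ prescribed on all of $\mathbb Z$. Our set is the union of these smaller sets over the extensions of $p_{[1,L]}$. Corollary 1 then holds with (A) replaced by the requirement that each smaller set equal $\mathcal W_p$. The examples below are valid under both readings.

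## V. Examples

In all three examples, $\mathbb P=[-1,1]$ and $m=1$.

**Example 1 (The printed statement holds).** The mass-spring-damper model of [1] has the form

$$
y(k)+\alpha y(k-1)+(\beta+\gamma p(k-2))y(k-2)=\delta u(k-2),\qquad\delta\ne0.
$$

Starting from rest, under any scheduling, the inputs $u(-1),u(0)$ assign $y(1),y(2)$ arbitrarily. For $L\ge2$, the set $\mathfrak B_p|_{[1,L]}$ is thus the whole solution space of the equation on $[1,L]$, of dimension $2+L$. Hence (A) holds and $n=2$. Lemma 2 gives (B), and the required rank is $2+3L$. ◀

**Example 2 ((iv°) is not necessary).** Take $L=1$ and

$$
y_1(k)=y_1(k-1)+p(k-1)u(k-1),\qquad y_2(k)=u(k).
$$

Here $\mathfrak B_p|_{[1,1]}=\{w\mid y_2=u\}$ and $n=\ell=1$. Consider the data

$$
\breve u=\breve y_2=(1,1,0,0),\qquad \breve p=(0,1,0,1),\qquad \breve y_1=(0,0,1,1).
$$

The four samples of $(u,y_1,pu,py_1)$ are $(1,0,0,0)$, $(1,0,1,0)$, $(0,1,0,0)$ and $(0,1,0,1)$. They span $\mathbb R^4$, so (i°), (ii) and (iii) hold.

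Statement (iv°) asks for rank $5$. No data set attains this, because among the six rows of the matrix, those of $y_2$ and $py_2$ repeat those of $u$ and $pu$. By Lemma 2, (iv°) is likewise unattainable for every system on this $\mathbb P$ with constant $b_0$ and $n<n_y$. ◀

**Example 3 ((iv°) does not imply (i°)).** Take $L=1$ and

$$
y_1(k)=u(k-1),\qquad y_2(k)=p(k-1)u(k-1).
$$

The set $\mathfrak B_p|_{[1,1]}=\{w\mid |y_2|\le|y_1|\}$ is not a linear space, so (i°) fails for all data.

On the other hand, $n=r=2$ and $d=4$, so $\mathcal S=\mathbb R^6$. Each lifted sample is produced by two consecutive values of $(u,p)$. Choose six independent lifted samples and concatenate the six segments of $(u,p)$ that produce them. The resulting data have rank $6$, which is (iv°). ◀

## VI. Conclusions

For LPV-SA systems whose leading output coefficient is the identity, the fundamental lemma follows from three dimension counts made with one Toeplitz matrix. The data reproduce all trajectories of length $L\ge\ell$ exactly when the lifted Hankel matrix has rank $n+dL$. The statement of [1] is recovered under conditions (A) and (B), neither of which can be omitted. The design of inputs and schedulings that guarantee this rank in advance is not addressed here.

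## Appendix A. Proof of Lemma 1

Equation (1) is an explicit recursion for $y$. Hence the part of a trajectory before time $k$ can be *continued* with any input and scheduling on $[k,\infty)$. Fix $p^*\in\mathbb P$. We call the continuation with $(u,p)\equiv(0,p^*)$ the *reset at $k$*.

For a lifted trajectory $z$, put $x(k)=Tz_{[k,k+L-1]}$. By (4), its $j$th block is

$$
x_j(k)=\sum_{i=0}^{j-1}R_i\,z(k+j-1-i)=-\sum_{i\ge j}R_i\,z(k+j-1-i). \tag{6}
$$

So *$x(k)$ depends only on the samples before time $k$.* Let $X$ be the set of values of $x(k)$ over all trajectories. It is independent of $k$, contains $0$, and spans $T\mathcal S$.

**Part (a).** Put $x_{L+1}=0$. Since $L\ge\ell$, (6) gives

$$
y(k)=x_1(k)+b_0(p(k))u(k),\qquad x_j(k+1)=x_{j+1}(k)-R_jz(k)\quad(1\le j\le L). \tag{7}
$$

Conversely, eliminating $x_L,\dots,x_1$ from (7) returns (4) and (6). Substituting the first equation of (7) into $z(k)$ thus gives a model of the form (2) for $\mathfrak B$, whose state always lies in $X$.

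By continuation, the state update of this model maps $X\times\mathbb R^m$ into $X$ for each scheduling value. By linearity, it maps $T\mathcal S\times\mathbb R^m$ into $T\mathcal S$. The model therefore restricts to $T\mathcal S$ without losing a solution, and $n\le\dim T\mathcal S$.

Now take a model (2) of dimension $n$ and a trajectory with state $\xi$. Running (2) from $\xi(1)$ with $(u,p)\equiv(0,p^*)$ produces the reset at $1$. The lifted window of this reset on $[1,L]$ is $F\xi(1)$, for a matrix $F$ independent of the trajectory. Resetting does not change $x(1)$, so $x(1)=TF\xi(1)$. Hence $X\subseteq\operatorname{image}(TF)$ and $\dim T\mathcal S\le n$.

**Part (b).** The $j$th block of $TJ_pw$ is $y(j)$ plus a linear function of the inputs and the earlier outputs. Therefore

$$
w\mapsto(u,\;TJ_pw)
$$

is a linear bijection. By continuation, any $x(1)\in X$ can be combined with any input and scheduling on $[1,L]$. So the bijection maps $\mathfrak B_p|_{[1,L]}$ onto $\mathbb R^{mL}\times X$, and hence $\mathcal W_p$ onto $\mathbb R^{mL}\times T\mathcal S$.

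With (a), this gives $\dim\mathcal W_p=n+mL$. It also shows that $J_pw\in\mathcal S$ implies $w\in\mathcal W_p$. The reverse implication holds because $J_p$ is linear.

**Part (c).** For $1\le k\le L+1$, let

$$
\mathcal K_k=\{s\in\mathcal S\mid Ts=0,\ s(1)=\dots=s(k-1)=0\}.
$$

Then $\mathcal K_{L+1}=0$, and $\dim\mathcal S=n+\dim\mathcal K_1$ by (a). For $k\le L$, the map $s\mapsto s(k)$ on $\mathcal K_k$ has kernel $\mathcal K_{k+1}$. It suffices to show that its image is $\mathcal Z\cap\ker R_0$, since then $\dim\mathcal K_1=dL$.

If $s\in\mathcal K_k$, then $s(k)\in\mathcal Z$, and the $k$th block of $Ts=0$ reads $R_0s(k)=0$. This is one inclusion.

For the other, let $z$ be a lifted trajectory and $\tilde z$ the lifting of its reset at $k$. They agree before $k$, so they share $x(1)$ and $x(k)$. Thus $(z-\tilde z)_{[1,L]}\in\mathcal K_k$. The output of the reset at time $k$ is $x_1(k)=R_0z(k)$, so

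$$
z(k)-\tilde z(k)=(I-ER_0)z(k),\qquad\text{where}\quad Ec=\operatorname{col}(1,p^*)\otimes\operatorname{col}(0,c).
$$

The samples $z(k)$ span $\mathcal Z$, so the image contains $(I-ER_0)\mathcal Z$. This space contains $\mathcal Z\cap\ker R_0$, on which $I-ER_0$ is the identity. ∎

## Appendix B. Proof of Theorem 1

Let $H=\mathcal H_L(\breve z)$, where $\breve z$ is the lifted data. Up to the order of its rows, $H$ is the matrix in (iv). Its columns are lifted windows, so $\operatorname{image}H\subseteq\mathcal S$. Equation (3) is equivalent to $Hg=J_pw$. With Lemma 1(b), this gives

$$
\operatorname{image}(\mathcal H_L(\breve w)\mathcal N_p)=\{w\mid J_pw\in\operatorname{image}H\}\subseteq\mathcal W_p. \tag{8}
$$

Equality holds in (8) exactly when the left side has dimension $n+mL$. Thus (i) ⇔ (ii).

Equality also holds exactly when the left side contains the spanning set $\mathfrak B_p|_{[1,L]}$. Thus (i) ⇔ (iii).

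Finally, (iii) says that $\operatorname{image}H$ contains every lifted window, that is, $\operatorname{image}H=\mathcal S$. By Lemma 1(c), this is (iv). ∎

## Appendix C. Proof of Lemma 2

The space $R_0\mathcal Z$ is the projection of $T\mathcal S$ onto its first block, so $r\le n$. If $r=0$, then $y=b_0(p)u$ along every trajectory. Every reset at $1$ then has $w=0$ on $[1,L]$, so $X=\{0\}$ and $n=0$.

The value $R_0z(k)=x_1(k)$ is fixed by the past, while $u(k)$ and $p(k)$ are free. Hence

$$
\mathcal Z=\sum_{\rho\in\mathbb P}\operatorname{col}(1,\rho)\otimes V_\rho,\qquad V_\rho=\{\operatorname{col}(u,\,c+b_0(\rho)u)\mid u\in\mathbb R^m,\ c\in R_0\mathcal Z\}.
$$

If $r=n_y$ or $b_0$ is constant, all the $V_\rho$ equal one space $V$ of dimension $m+r$. By the assumption on $\mathbb P$, the vectors $\operatorname{col}(1,\rho)$ span $\mathbb R^{1+n_p}$. Thus $\mathcal Z=\mathbb R^{1+n_p}\otimes V$, and

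$$
d=\dim\mathcal Z-r=(1+n_p)(m+r)-r=m+n_p(m+r).\qquad∎
$$
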